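\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Uniform Tail Asymptotics for the Batch Sojourn Time in the $M^{[X]}/M/1$ Processor-Sharing Queue with Geometric Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A request split into parallel jobs on a shared platform can be described as a batch in an $M^{[X]}/M/1$ Processor-Sharing (PS) queue. We study the stationary sojourn time $\Omega$ of a batch, for arrival rate $\varrho$ and geometric batch sizes with parameter $q$. The known tail asymptotics of $\Omega$ require both parameters to be fixed. We give an explicit approximation of $\P(\Omega>x)$ whose relative error tends to zero as $x\sqrt{\varrho(1-q)}\to\infty$, uniformly over the whole stability region. When the load tends to one, the relative error tends to zero uniformly in $x\geqslant0$ and $q$. At fixed load, we determine exactly when the tail follows the $x^{-3/2}$ law of the residual busy period and when it is that of a single job multiplied by the mean batch size, and we describe the transition between the two.
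\end{abstract}

\section{Introduction}

A virtualized network function is often made of jobs that run in parallel on common hardware, and it meets its deadline only if its last job does. Dimensioning the platform therefore calls for the high quantiles of the completion time of a group of jobs. The cases of heavy load and of large groups are of particular interest.

Guillemin, Quintuna Rodriguez and Simonian \cite{Source} modeled this system by the $M^{[X]}/M/1$-PS queue with geometric batches. They identified the exponential decay rate $|\sigma_q^+|$ of the batch sojourn time $\Omega$. Under three heuristic hypotheses, they then approximated $\P(\Omega>x)$ by a multiple of $x^{-3/2}e^{\sigma_q^+x}$, which is the form of the tail of the residual busy period. Their simulations show a loss of accuracy as the load grows.

The Laplace transform of $\Omega$ was later computed in \cite{II}. Guillemin, Simonian, Nasri and Quintuna Rodriguez \cite{Asym} deduced that, for fixed $\varrho$ and $q$, the tail is equivalent to a multiple of $x^{-5/6}\exp(\sigma_q^+x-cx^{1/3})$ for some $c>0$. To our knowledge, this is the sharpest estimate available. The same form holds for a single job \cite{GQS} and goes back to Pollaczek and Flatto \cite{Pol,Fla}. Such an estimate does not tell where it starts to apply when the load or the batch size is large. For the queue without batches, Morrison \cite{Mor} and Zhen and Knessl \cite{ZK} obtained separate heavy traffic expansions on several time scales.

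In this paper, we prove one estimate for all stable pairs $(\varrho,q)$, keeping exponential services and geometric batches. Theorem~\ref{Main} gives an explicit function $A$ such that
$$
\P(\Omega>x)/A(x)\to1\quad\text{as}\quad\tau=x\sqrt{\varrho(1-q)}\to\infty,\qquad\text{uniformly in }\varrho\text{ and }q.
$$
As the load tends to one, the estimate holds on the whole half-line (Corollary~\ref{Heavy}). At fixed load and for large batches, it reveals two thresholds in terms of $L=\log(q/(1-q))$ (Corollary~\ref{Phases}). The $x^{-3/2}$ law of the residual busy period holds for $1\ll\tau\ll L^2$, whereas the $x^{-5/6}$ law sets in only around $\tau=L^3/(2\pi^2)$.

Some ingredients are borrowed. The time change that turns a PS queue into a branching process is due to Yashkov \cite{Yas}, and to Grishechkin \cite{Gri} for batch arrivals. The angular parametrization of the spectrum is that of \cite{Fla,Mor}. The roots $k_j$ of Section~\ref{Uniform}, and a theta series close to ours, occur in \cite{ZK} for a job with a given service requirement in the $M/M/1$-PS queue. Approximations uniform in the load were obtained in \cite{OG} for the FIFO queue with subexponential services.

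Section~\ref{Mixture} separates the role of the batch size from that of the load. Section~\ref{Exact} gives the exact distribution of $\Omega$, and Section~\ref{Uniform} the uniform estimate. Heavy load and large batches are treated in Section~\ref{Regimes}, and Section~\ref{Concl} concludes. Two technical proofs are placed in the Appendix.

\section{Separating batch size and load}
\label{Mixture}

Batches arrive according to a Poisson process with rate $\varrho$, and service requirements are i.i.d.\ exponential with mean $1$. The batch size $B$ has generating function $B^*(z)=pz/(1-qz)$, where $p=1-q$, $0<q<1$ and $0<\varrho<p$. The queue is stationary. Throughout, we write
$$
r=\sqrt{\varrho/p},\qquad t=px,\qquad \tau=rt,\qquad L=\log(q/p).
$$
The load is $r^2$, and $\sigma_q^+=-p(1-r)^2$. The number of jobs found by an arriving batch has generating function $\eta(z)=(1-r^2)/(1-r^2B^*(z))$ \cite{Source,GQS}. We denote by $W$ the sojourn time of an arbitrary job and by $\widetilde T$ the residual busy period after a batch arrival. Unless otherwise stated, $C$ and the constants in $O(\cdot)$ are absolute.

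Consider the family tree of an $M/M/1$ busy period: each customer has an exponential duration with mean $1$, during which it produces children at rate $r^2$. Give each customer an independent exponential mark with mean $1$. Take $n+1$ independent such trees with probability $(1-r^2)r^{2n}$, $n\geqslant0$, and reset to $0$ the mark of the root of the first tree. The \emph{level} of a customer is the sum of its own mark and those of its ancestors. Let $V_\ell$ be the total duration of the customers with level at most $\ell$.

The family $(V_\ell)$ is nondecreasing and its law depends on $r$ only. Since the work in a batch is exponential with mean $1/p$, the workload is that of an $M/M/1$ queue, and $p\widetilde T$ has the law of $V_\infty$.

\begin{proposition}
\label{Mix}
Let $\lambda(y)=1/(4\cosh^2(y/2))$ and $f(\ell)=pe^{-\ell}/(p+qe^{-\ell})^2=\lambda(\ell-L)/q$. Then
\begin{equation}
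\P(\Omega>x)=\int_0^\infty f(\ell)\,\P(V_\ell>t)\dd\ell,\qquad
\P(W>x)=\int_0^\infty e^{-\ell}\,\P(V_\ell>t)\dd\ell .
\label{mix}
\end{equation}
For fixed $r$ and $t$, $\P(\Omega>x)$ is nondecreasing in $q$ and $p\,\P(\Omega>x)$ is nonincreasing in $q$.
\end{proposition}

\begin{IEEEproof}
Fix $s>0$. Let $\omega=\omega(\ell)$ be the Laplace transform at $s$ of the contribution to $V_\ell$ of an ordinary tree. For the first tree, this transform is $1/X$, where $X=1+s+r^2-r^2\omega$. Conditioning on the mark of the root gives $\omega(\ell)=e^{-\ell}+\int_0^\ell e^{y-\ell}X(y)^{-1}\dd y$. Hence
\begin{equation}
\frac{\mathrm d\omega}{\mathrm d\ell}=\frac1X-\omega,\qquad\omega(0)=1,\qquad
\E(e^{-sV_\ell})=\frac{1-r^2}{(1-r^2\omega)X}.
\label{ode}
\end{equation}

In the queue, let $Z(y)$ be the number of jobs when the service delivered per job since the tagged arrival equals $y$. On this clock, each job leaves at rate $1$ and batches arrive at rate $\varrho Z$. Attributing each arrival to a job chosen at random makes $Z$ a branching process. The real time elapsed is $\int_0^yZ$.

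For the family of one job, let $\phi(y)=\E\exp(-ps\int_0^yZ)$, and let $\phi_1(y)$ be the same expectation restricted to the event that this job is still present at $y$. Now put $\omega=B^*(\phi)$, that is, $1/\phi=q+p/\omega$, and define $X$ from $\omega$ as above. The backward equations read
$$
\phi'=1-(q+pX)\phi,\qquad \phi_1'=-(q+pX)\phi_1,\qquad\phi(0)=\phi_1(0)=1.
$$
With $\ell=\log(\phi/(\omega\phi_1))$, they give
$$
\frac{\mathrm d\omega}{\mathrm dy}=(1-\omega X)\frac\omega\phi,\qquad
\frac{\mathrm d\ell}{\mathrm dy}=X\frac\omega\phi\geqslant p .
$$
Thus $\ell$ increases from $0$ to $\infty$, and $\omega$, as a function of $\ell$, is the solution of \eqref{ode}.

If the longest tagged job has its requirement in $\mathrm dy$, its family contributes the factor $\phi_1(y)\dd y$, and each other tagged job contributes $\phi(y)-\phi_1(y)$. Therefore
$$
\E(e^{-sp\Omega})=\int_0^\infty\eta(\phi)\,B^{*\prime}(\phi-\phi_1)\,\phi_1\dd y,\qquad
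\E(e^{-spW})=p\int_0^\infty\eta(\phi)\,B^{*\prime}(\phi)\,\phi_1\dd y,
$$
the batch of an arbitrary job being size-biased. Since $1-q\phi=p\phi/\omega$ and $\phi_1=e^{-\ell}\phi/\omega$, we have
$$
B^{*\prime}(\phi-\phi_1)\phi_1\dd y=f(\ell)\dd\ell/X,\qquad pB^{*\prime}(\phi)\phi_1\dd y=e^{-\ell}\dd\ell/X.
$$
Together with \eqref{ode}, this proves \eqref{mix}. Finally, $f$ is the density of the maximum of $B$ unit exponential variables, which is stochastically increasing in $q$, while $pf(\ell)=e^{-\ell}(1+e^{L-\ell})^{-2}$ decreases in $q$.
\end{IEEEproof}

\section{The exact distribution}
\label{Exact}

Let $\gamma=(1+r)/(1-r)$ and $\delta=2/\gamma$. For $k>0$ and integer $j\geqslant0$, define
\begin{equation}
\Delta(k)=(1-r)^2+rk^2,\qquad
\mu(k)=\frac{2(1-r^2)\,k\,e^{-t\Delta(k)}}{\Delta(k)^2},\qquad
v_j(k)=\frac{j\pi+2\arctan(\delta/k)}{k}.
\label{defs}
\end{equation}

\subsection{An inversion formula with a nonnegative integrand}

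For $0<\theta<\pi$, put $k=2\sin(\theta/2)$. The triangle in which sides of lengths $1$ and $r$ enclose the angle $\theta$ has third side $\sqrt{\Delta(k)}$. Let $\beta_0>\beta_1$ be its angles opposite to the sides $1$ and $r$. Then
\begin{equation}
\sin\beta_0=\frac{\sin\beta_1}{r}=\frac{\sin\theta}{\sqrt\Delta},\qquad
r\cot\beta_1=\frac{1-r\cos\theta}{\sin\theta},\qquad
\tan\frac{\beta_0-\beta_1}2=\frac\delta k\cos\frac\theta2 .
\label{tri}
\end{equation}
On the upper half-plane, take the branch of $\log\sin$ that is real on $(0,\pi)$, and set
$$
H(\beta)=\log\frac{\sin\beta}{\sin\beta_0}-(\beta-\beta_0)\cot\theta,\qquad
\alpha(\beta)=\Im\log\sin\beta=\frac\pi2-\Re\beta+\arg(1-e^{2i\beta}).
$$
With $y=\Im\beta>0$, we have $\Im\cot\beta\leqslant-\tanh y$. Hence $\alpha$ decreases strictly from $+\infty$ to $-\infty$ along each horizontal line. Also $\alpha(\beta-\pi)=\alpha(\beta)+\pi$ and $\tan\alpha(\beta)=\cot(\Re\beta)\tanh y$.

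The equation $\alpha(\beta)=y\cot\theta$ thus defines a curve with one point at each height $y>0$, which tends to $\theta$ as $y\to0$. On this curve $H$ is real and $\mathrm dy/\mathrm dH=\Im(1/H')$, so that
\begin{equation}
0<\mathrm dy/\mathrm dH\leqslant\coth y.
\label{speed}
\end{equation}
Let $\mathcal C_\theta$ be the path made of the real segment from $\beta_0$ to $\theta$, followed by this curve. On $(0,\pi)$, $H$ is concave with its maximum at $\theta$. Hence $H$ increases from $0$ to $\infty$ along $\mathcal C_\theta$.

For $\ell\geqslant0$, let $\beta\in\mathcal C_\theta$ satisfy $H(\beta)=\ell$, and define
\begin{equation}
\psi=\frac{\Im\beta}{\sin\theta},\qquad
n_\theta(\ell)=\frac{(1-r\cos\theta)\,\psi+r\,\alpha(\beta-\beta_1)}{\pi},
\label{defn}
\end{equation}
with the convention $\alpha(0)=0$. Since $\alpha(\beta)=\psi\cos\theta$ and $0\leqslant\alpha(\beta-\beta_1)-\alpha(\beta)\leqslant\pi$,
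\begin{equation}
0\leqslant\psi\leqslant\pi n_\theta(\ell)\leqslant\psi+\pi.
\label{npsi}
\end{equation}

\begin{proposition}
\label{Inv}
Let $N(\ell)=\int_0^\ell\P(V_y>t)\dd y$, so that $\P(\Omega>x)=-\int_0^\infty f'(\ell)N(\ell)\dd\ell$. For almost every $\ell>0$,
\begin{equation}
N(\ell)=\int_0^2n_\theta(\ell)\,\mu(k)\dd k,\qquad k=2\sin(\theta/2).
\label{inv}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Fix $z>0$ and let $F(s)=\int_0^\infty e^{-z\ell}\E(e^{-sV_\ell})\dd\ell$. For $s>0$, write $s=r(\xi+1/\xi)-1-r^2$ with $0<\xi<r$. By \eqref{ode}, $w=r\omega$ decreases from $r$ to $\xi$ and satisfies
$$
\frac{\mathrm dw}{\mathrm d\ell}=\frac{(w-\xi)(w-1/\xi)}{\xi+1/\xi-w}.
$$
Put $c=1/(1-\xi^2)$ and $b=(r-\xi)/(1-r\xi)$. Separating variables gives the parametric solution
$$
w=\frac{\xi+bh}{1+\xi bh},\qquad e^{-\ell}=h^c\,\frac{1+\xi b}{1+\xi bh},\qquad0<h\leqslant1,
$$
and therefore
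\begin{equation}
F(s)=\frac{(1-r^2)\xi c}{r}\int_0^1h^{zc-1}\left(\frac{1+\xi b}{1+\xi bh}\right)^z\frac{\mathrm dh}{1-rw}.
\label{F}
\end{equation}

For complex $|\xi|<1$, we have $\Re c>1/2$ and $|b|<1$, and the fraction raised to the power $z$ has modulus at most $2$. Moreover $|w|<1$. Indeed, if $b\neq0$, the points $h\in\mathbb R\cup\{\infty\}$ with $|w|<1$ form an arc that contains $0$ and $1$ but not $\infty$. Thus \eqref{F} is analytic in the unit disk and bounded by a multiple of $|\xi|/|1-\xi^2|$. As $1+\xi b=(1-\xi^2)/(1-r\xi)$, it is continuous up to the boundary except at $\pm1$.

It follows that $F$ is analytic outside $[-(1+r)^2,-(1-r)^2]$, vanishes at infinity, and grows at most like an inverse square root at the two endpoints. Cauchy's formula and Laplace inversion give
\begin{equation}
\int_0^\infty e^{-z\ell}\,\P(V_\ell>t)\dd\ell=-\frac1\pi\int_{(1-r)^2}^{(1+r)^2}\Im F(-\Delta+i0)\,\frac{e^{-t\Delta}}{\Delta}\dd\Delta .
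\label{cauchy}
\end{equation}

The boundary value corresponds to $\xi=e^{-i\theta}$. Substitute $h=e^{2i(\beta-\beta_0)}$ in \eqref{F}. Then $w=\cos\theta+\sin\theta\cot\beta$ and $\ell=H(\beta)$. By \eqref{tri}, $1/(1-rw)=r\sin\theta\,\chi'(\beta)/\Delta$, where
$$
\chi(\beta)=(\beta-\beta_0)\cot\beta_1+\log\frac{\sin(\beta-\beta_1)}{\sin(\beta_0-\beta_1)}.
$$
After an integration by parts,
$$
F(-\Delta+i0)=-\frac{1-r^2}{\Delta}\,z\int_{\beta_0}^{\beta_0+i\infty}e^{-zH}\chi\,H'\dd\beta .
$$
We may move the contour to $\mathcal C_\theta$. The singularity at $\beta_1$ is only logarithmic. At a large height $y$, the real part of $\beta$ on $\mathcal C_\theta$ is $-y\cot\theta+O(1)$, so that $\Re H-y$ is bounded below on the horizontal segments between the two contours, while $\chi H'$ grows at most linearly.

On $\mathcal C_\theta$, $H$ is real and $r\,\Im\chi=\pi n_\theta(H)$. Since $\mathrm d\Delta=2rk\dd k$, Eq.~\eqref{cauchy} and Tonelli's theorem show that the two sides of \eqref{inv} have the same Laplace transform at every $z>0$.
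\end{IEEEproof}

\subsection{Behavior of the integrand}

For small $\theta$, the function $n_\theta$ is close to a staircase with unit steps at the points $v_j(k)$. The shape of its first step produces the factor
\begin{equation}
K(r,z)=\left(\frac z{1-r}\right)^ze^{-az}\left[\frac1{\Gamma(1+z)}+r\sum_{n\geqslant1}\frac{(az)^n}{\Gamma(n+1+z)}\right],\qquad a=\frac r{1-r}.
\label{K}
\end{equation}
Equivalently, if $\mathcal G_z$ is a Gamma variable with shape $z$ and unit scale,
$$
K(r,z)=r^{1-z}\,\P(\mathcal G_z\leqslant az)+(1-r)\,\frac{[z(1+a)e^{-a}]^z}{\Gamma(1+z)}.
$$
By Markov's inequality, $K(r,z)\to1$ as $r\to1$, uniformly for bounded $z$. Hence $K$ extends to a continuous positive function on $[0,1]\times[0,\infty)$, with $K(1,z)=K(r,0)=K(r,1)=1$.

\begin{lemma}
\label{Steps}
Write $u=\ell-v_0(k)$.
\begin{itemize}
\item[(a)] For all $\theta$, $n_\theta(\ell)\sin\theta\leqslant C(1+\ell)$. For $\theta\leqslant1$, $\pi n_\theta(\ell)=k\ell(1+O(\theta^2))+O(1)$.
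\item[(b)] For $\theta\leqslant1$, $n_\theta(\ell)=0$ whenever $u<-\min(2,\log(1/r))-C\theta$.
\end{itemize}
Consider now a sequence along which $\theta\to0$, $r\to r_\infty$ and $ku\to s\in[0,\infty)$.
\begin{itemize}
\item[(c)] If $s\notin\pi\mathbb Z$, then $n_\theta(\ell)\to\lceil s/\pi\rceil$.
\item[(d)] Let $s=0$. If $r_\infty=1$ and $\liminf u>0$, or if $r_\infty<1$ and $u\to\infty$, then $n_\theta(\ell)\to1$.
\item[(e)] If $r_\infty<1$ and $u\to u_\infty\in\mathbb R$, then $n_\theta(\ell)\to\nu(u_\infty)$, except for at most one value of $u_\infty$. The function $\nu$ depends only on $r_\infty$, and $z\int_{\mathbb R}e^{-zu}\nu(u)\dd u=K(r_\infty,z)$ for $z>0$.
\end{itemize}
\end{lemma}

The proof is given in Appendix~A.

\section{A uniform estimate for the distribution of $\Omega$}
\label{Uniform}

\subsection{Estimation of the tail of $V_\ell$}

Each $v_j$ is a decreasing bijection of $(0,\infty)$. Let $k_j=k_j(\ell)$ be its inverse and put $D_j=\ell+2\delta/(\delta^2+k_j^2)$. Then
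\begin{equation}
k_j'=-\frac{k_j}{D_j},\qquad\ell\leqslant D_j\leqslant\min(2\ell,\ell+\gamma),\qquad j\pi<\ell k_j<(j+1)\pi,\qquad k_1\geqslant2k_0.
\label{kj}
\end{equation}
Here $D_j\leqslant2\ell$ follows from $\arctan y\geqslant y/(1+y^2)$, and $k_1\geqslant2k_0$ from $\arctan2y\leqslant2\arctan y$ with $y=k_0/\delta$.

Let $M(k)=\int_k^\infty\mu$. Replacing $n_\theta$ by the staircase in \eqref{inv} leads to
\begin{equation}
G(\ell)=\int_0^\infty\left\lceil\frac{ku}\pi\right\rceil\mu(k)\dd k=\sum_{j\geqslant0}M(k_j),\qquad
g=G'=\sum_{j\geqslant0}g_j,\qquad g_j=\frac{k_j\mu(k_j)}{D_j}.
\label{G}
\end{equation}
We also set $z(\ell)=2\tau k_0^2/\ell$ and $\zeta(\ell)=z(\ell)+1/\ell$. By \eqref{kj},
\begin{equation}
2\leqslant-\ell z'(\ell)/z(\ell)\leqslant3.
\label{elast}
\end{equation}

\begin{lemma}
\label{Reg}
We always have $g\geqslant zG/2$. If $k_0\leqslant1/2$, then
$$
\sum_{j\geqslant1}\tau k_j^2g_j\leqslant Cg\qquad\text{and}\qquad\frac{g'}g=\frac{2\tau k_0^2}{D_0}+O(1/\ell).
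$$
\end{lemma}

\begin{IEEEproof}
Since $e^{\tau k^2}\mu(k)/k$ decreases, $M(k)\leqslant\mu(k)/(2\tau k)$. Hence $g_j\geqslant\tau k_j^2M(k_j)/\ell$, which gives the first claim.

For $j\geqslant1$, let $i=\lfloor j/4\rfloor$. By \eqref{kj}, $k_i\leqslant k_j/2$, so that $\tau k_j^2e^{-\tau k_j^2}\leqslant Ce^{-\tau k_i^2}$. We also have $k_j/\Delta(k_j)\leqslant Ck_i/\Delta(k_i)$. Indeed, if $i\geqslant1$ or $k_0\leqslant\delta$, then $k_j\leqslant8k_i$. Otherwise $\delta<k_0\leqslant1/2$, and $k^2/2\leqslant\Delta(k)\leqslant2k^2$ for $k\geqslant k_0$. Thus $\tau k_j^2g_j\leqslant Cg_i$, and summation gives the second claim.

Finally, $1\leqslant D_j'\leqslant3$, so that $g_j'/g_j=2\tau k_j^2/D_j+O(1/\ell)$. The third claim then follows from the second.
\end{IEEEproof}

Call a sequence of triples $(r,t,\ell)$ \emph{admissible} if $\tau\to\infty$ and $\zeta(\ell)$ stays bounded.

\begin{proposition}
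\label{Cond}
For all $r$, $t$ and $\ell$, we have $N(\ell)\leqslant CG(\ell+C)$. Along every admissible sequence,
$$
N(\ell)\sim K(r,z(\ell))\,G(\ell)\qquad\text{and}\qquad\P(V_\ell>t)\sim K(r,z(\ell))\,g(\ell).
$$
\end{proposition}

The proof is given in Appendix~B. As the sequence is arbitrary, both equivalences are uniform over any range of $(r,\ell)$ on which $\zeta$ is bounded.

\subsection{Estimation of the tail of $\Omega$}

\begin{theorem}
\label{Main}
Let $\Lambda=(2\pi^2\tau)^{1/3}$ and $z_*=(\Lambda/\max(\Lambda,L))^3$. With the notation \eqref{defs} and \eqref{K}, define
\begin{equation}
A(x)=\frac{K(r,z_*)}{q}\int_0^\infty\mu(k)\sum_{j\geqslant0}\lambda\bigl(v_j(k)-L\bigr)\dd k .
\label{A}
\end{equation}
For every $\varepsilon>0$, there is a number $\tau_\varepsilon$, depending on $\varepsilon$ only, such that the $M^{[X]}/M/1$-PS queue with geometric batches satisfies
$$
\left|\frac{\P(\Omega>x)}{A(x)}-1\right|\leqslant\varepsilon
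$$
whenever $0<q<1$, $0<\varrho<1-q$ and $x\sqrt{\varrho(1-q)}\geqslant\tau_\varepsilon$.
\end{theorem}

\begin{IEEEproof}
The substitutions $\ell=v_j(k)$ give $A(x)=K(r,z_*)\int_0^\infty fg$. We compare this with \eqref{mix} along an arbitrary sequence of parameters with $\tau\to\infty$. Note that $f'/f=-\tanh((\ell-L)/2)$ lies in $[-1,1]$.

Define $\ell_4$ and $\ell_{16}$ by $z(\ell_4)=4$ and $z(\ell_{16})=16$. By \eqref{elast}, $\ell_4/2\leqslant\ell_{16}\leqslant2\ell_4/3$. Passing to a subsequence, we may assume that $r\to r_\infty$ and that $\ell_4$ is bounded or tends to infinity.

\emph{Case 1: $\ell_4$ is bounded.} At $\ell=\ell_4$, we have $k_0^2=2\ell_4/\tau\to0$ and $2\arctan(\delta/k_0)=\ell_4k_0\to0$. Hence $\delta\to0$ and $r_\infty=1$. Fix $\epsilon\in(0,1)$. On $[\epsilon,\infty)$, $\zeta$ is bounded, so that $\P(V_\ell>t)\sim g(\ell)$ uniformly. Also $G(\epsilon)\sim N(\epsilon)$. The interval $[0,\epsilon]$ therefore eventually contributes to either integral at most
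$$
Cf(1)N(\epsilon)\leqslant C\epsilon f(1)\P(V_1>t)\leqslant C\epsilon\,\P(\Omega>x).
$$
Since $\epsilon$ is arbitrary and $K(r,z_*)\to1$, the result follows.

\emph{Case 2: $\ell_4\to\infty$.} By Lemma~\ref{Reg}, $G(\ell)\leqslant G(\ell_4)e^{-2(\ell_4-\ell)}$ for $\ell\leqslant\ell_4$. By Proposition~\ref{Cond}, $N$ obeys the same bound on $[0,\ell_{16}]$, up to a constant factor. Moreover $f(\ell)\leqslant f(\ell_4)e^{\ell_4-\ell}$ there. Summing over unit intervals, we find that $[0,\ell_{16}]$ contributes at most $Cf(\ell_4)G(\ell_4)e^{-\ell_4/3}$ to either integral. This is negligible, because Lemma~\ref{Reg} gives $\int_{\ell_4}^{\ell_4+1}fg\geqslant f(\ell_4)G(\ell_4)/C$. As $\zeta$ is bounded on $[\ell_{16},\infty)$,
\begin{equation}
\P(\Omega>x)\sim\int_{\ell_{16}}^\infty K(r,z(\ell))f(\ell)g(\ell)\dd\ell .
\label{almost}
\end{equation}
If $r_\infty=1$, this concludes the proof.

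If $r_\infty<1$, then $\ell k_0=\pi+O(1/\ell)$, with constants now depending on $r_\infty$. Hence $\ell_{16}\sim16^{-1/3}\Lambda$ and, uniformly for $\ell\geqslant\ell_{16}$,
\begin{equation}
z(\ell)=(\Lambda/\ell)^3+O(1/\ell),\qquad g'(\ell)/g(\ell)=(\Lambda/\ell)^3+O(1/\ell).
\label{logder}
\end{equation}
Let $\ell_*=\max(\Lambda,L)$ and fix a small $\epsilon>0$. The logarithmic derivative of $fg$ is $(\Lambda/\ell)^3-\tanh((\ell-L)/2)+o(1)$. It eventually exceeds a positive constant on $[\ell_{16},(1-\epsilon)\ell_*]$, and stays below a negative constant on $[(1+\epsilon)\ell_*,\infty)$. Since $\ell_*\to\infty$, the ratio $\ell/\ell_*$ tends to $1$ in probability under the density proportional to $fg$. We may thus replace $z(\ell)$ by $z_*$ in \eqref{almost}.
\end{IEEEproof}

The proof applies unchanged to $f(\ell)=e^{-\ell}$, that is, to $L=-\infty$. It then gives $\P(W>x)\sim\int_0^\infty e^{-\ell}g(\ell)\dd\ell$.

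Note also that $\P(\Omega>x)\geqslant\P(V_0>t)=e^{-t}$, so that $\tau\geqslant-r\log\P(\Omega>x)$. For loads bounded away from zero, the relative error of \eqref{A} is therefore small as soon as the probability to be estimated is small.

\section{Heavy load and large batches}
\label{Regimes}

\subsection{Heavy load}

\begin{corollary}
\label{Heavy}
As the load $r^2$ tends to $1$,
$$
\sup_{0<q<1}\ \sup_{x\geqslant0}\left|\frac{\P(\Omega>x)}{A(x)}-1\right|\longrightarrow0.
$$
\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{Main}, it suffices to consider sequences with $r\to1$ and $t$ bounded. Let $t'=(1-r)^{-1/2}$. The number of trees in $V_\ell$ is of order $1/(1-r)$. Counting only their roots shows that $\P(V_\ell>t')\to1$ for each $\ell>0$. The law with density $f$ dominates the unit exponential law, so $\P(p\Omega>t')\to1$, and hence $\P(\Omega>x)\to1$.

By Theorem~\ref{Main}, $\int fg\to1$ at time $t'$. As $g$ decreases with time, it is enough to show that $g\leqslant r^{-2}$ at time $0$. Since $\Delta(k)\geqslant r(\delta^2+k^2)$ and $1-r^2\leqslant2\delta$, this follows from the identity
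$$
\sum_{j\geqslant0}\frac{4\delta k_j^2}{(\delta^2+k_j^2)^2D_j}=1 .
$$
To prove it, consider $\delta^2-\mathrm d^2/\mathrm dy^2$ on $[0,\ell]$, with boundary conditions $h'(0)=\delta h(0)$ and $h'(\ell)=-\delta h(\ell)$. Its eigenfunctions are $\cos(k_jy-\arctan(\delta/k_j))$, with eigenvalues $\delta^2+k_j^2$ and squared norms $D_j/2$. Its Green function is $e^{-\delta|y-y'|}/(2\delta)$. Mercer's expansion at $y=y'=0$ is the required identity.
\end{IEEEproof}

\subsection{Fixed load and arbitrary batch parameter}

Let $\Phi$ be the standard normal distribution function, and define
$$
R(x)=\frac{1+r}{2\sqrt\pi(1-r)^3}\,\frac{e^{\sigma_q^+x}}{\tau^{3/2}},\qquad
Q(x)=\frac{2^{2/3}\pi^{5/6}(1+r)e^\gamma}{\sqrt3\,(1-r)^3}\,\frac{e^{\sigma_q^+x-3\Lambda/2}}{\tau^{5/6}},
$$
\begin{equation}
\Theta(y)=4\pi^{5/2}y^{3/2}\sum_{n\geqslant1}n^2e^{-\pi^2n^2y}=1+2\sum_{n\geqslant1}\Bigl(1-\frac{2n^2}y\Bigr)e^{-n^2/y}.
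\label{theta}
\end{equation}
The two series agree by Poisson summation. They give the probability that the standard Brownian excursion stays below $(2y)^{-1/2}$ \cite{Ken}. For fixed $r$, $\P(\widetilde T>x)\sim R(x)$ as $\tau\to\infty$ \cite[Proposition~2]{Source}. This is uniform in $q$, because the law of $p\widetilde T$ depends on $r$ only.

\begin{corollary}
\label{Phases}
Fix $r\in(0,1)$ and let $\tau\to\infty$, with $q$ varying arbitrarily. Put $Y=(\Lambda-L)\sqrt{3/\Lambda}$. Then $\P(W>x)\sim Q(x)$, and the following hold.
\begin{itemize}
\item[(a)] If $Y\to-\infty$, then
$$
\P(\Omega>x)\sim K(r,z_*)\,\frac{\pi z_*}{\sin\pi z_*}\,e^{\gamma z_*}\,\Theta\Bigl(\frac\tau{L^2}\Bigr)R(x),\qquad z_*=\frac{2\pi^2\tau}{L^3}.
$$
\item[(b)] If $Y$ is bounded below, then $\P(\Omega>x)\sim\Phi(Y)\,\E(B)\,Q(x)$.
\item[(c)] $\P(\Omega>x)\sim\P(\widetilde T>x)$ if and only if $L/\sqrt\tau\to+\infty$.
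\item[(d)] $\P(\Omega>x)\sim\E(B)\,\P(W>x)$ if and only if $Y\to+\infty$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
Here constants may depend on $r$. We first show that, uniformly for $\ell\geqslant\Lambda$,
\begin{equation}
g(\ell)\sim e^{\gamma(\Lambda/\ell)^3}\,\Theta(\tau/\ell^2)\,R(x).
\label{gas}
\end{equation}
By \eqref{G},
$$
\frac{g_j}{R(x)}=4\sqrt\pi\,\tau^{3/2}\,\frac{k_j^2e^{-\tau k_j^2}}{D_j}\,\frac{(1-r)^4}{\Delta(k_j)^2}.
$$
For fixed $j$, $k_j=(j+1)\pi/(\ell+\gamma)+O(\ell^{-4})$. If $\tau/\ell^2\to\infty$, then $g\sim g_0$ by Lemma~\ref{Reg}, and $\tau k_0^2=\pi^2\tau/\ell^2-\gamma(\Lambda/\ell)^3+o(1)$, which gives \eqref{gas}. If $\tau/\ell^2$ has a finite positive limit, then $\Lambda/\ell\to0$, and \eqref{gas} follows by dominated convergence from $k_j>j\pi/\ell$. If $\tau/\ell^2\to0$, then \eqref{kj} shows that $g/R$ is asymptotic to a Riemann sum for $4\pi^{-1/2}\int_0^\infty y^2e^{-y^2}\dd y=1=\Theta(0+)$.

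(a) Here $q\to1$ and $(1-z_*)\sqrt L\to\infty$. By the proof of Theorem~\ref{Main}, we may restrict $\int fg$ to $\ell=L+y$ with $|y|\leqslant L/2$. On this range, \eqref{logder} gives
$$
-C\,\frac{|y|+y^2}{L}\leqslant\log\frac{g(L+y)}{g(L)}-z_*y\leqslant C\,\frac{|y|}L .
$$
Under the density proportional to $\lambda(y)e^{z_*y}$, the variable $\exp((1-z_*)|y|/2)$ has bounded mean. Hence
$$
\int fg\sim g(L)\int_{\mathbb R}\lambda(y)e^{z_*y}\dd y=g(L)\,\frac{\pi z_*}{\sin\pi z_*},
$$
and \eqref{gas} gives the claim.

(b) In $\int e^{-\ell}g$, the range $\ell<\Lambda/2$ is negligible, again by the proof of Theorem~\ref{Main}. On the remaining range, the integrand has logarithmic derivative $(\Lambda/\ell)^3-1+O(1/\ell)$. Laplace's method and \eqref{gas} yield
$$
\P(W>x)\sim\int_0^\infty e^{-\ell}g(\ell)\dd\ell\sim e^{-\Lambda}g(\Lambda)\sqrt{2\pi\Lambda/3}\sim Q(x).
$$
Laplace's method also shows that $(\ell-\Lambda)\sqrt{3/\Lambda}$ is asymptotically standard normal under the density proportional to $e^{-\ell}g$. Now $f(\ell)=\E(B)e^{-\ell}(1+e^{L-\ell})^{-2}$, and the last factor has mean $\Phi(Y)+o(1)$ under this density. Since $z_*\to1$ and $K(r,1)=1$, the claim follows.

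(c), (d) Sufficiency follows from (a) and (b). For necessity we use the monotonicity in Proposition~\ref{Mix}. Suppose that $L\leqslant c\sqrt\tau$ along a subsequence, with $c\geqslant1$. Raising $q$ at fixed $t$ until equality holds bounds the upper limit of the ratio in (c) by $\Theta(c^{-2})$, which is less than $1$ by \eqref{theta}. Likewise, if $Y\leqslant c$ along a subsequence, lowering $q$ until $Y=c$ bounds the upper limit of the ratio in (d) by $\Phi(c)<1$.
\end{IEEEproof}

Up to subsequences, (a) and (b) cover every behavior of $q$. The equivalent $Q(x)$ for a single job agrees with \cite{GQS}. For fixed $q$, item (b) gives the order of magnitude found in \cite{Asym}. The prefactor in \cite[Theorem~2]{Asym} is written as a sum of three terms. We have not reconciled that expression with ours, and we do not use it.

\section{Conclusion}
\label{Concl}

For geometric batches and exponential services, formula \eqref{A} estimates the tail of the batch sojourn time with a relative error that vanishes as $\tau\to\infty$, uniformly in the load and the batch parameter. No hypothesis on the order of departures is needed. The proof does not provide a rate of convergence.

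For dimensioning at a given load, the two earlier forms of the tail correspond to different ranges of deadlines. A large batch behaves like the residual busy period while $\tau\ll L^2$. It behaves like $\E(B)$ separate jobs only once $\tau$ has passed $L^3/(2\pi^2)$. Well inside the range between these thresholds, both descriptions overestimate the probability of a missed deadline, and Corollary~\ref{Phases} gives the correction.

\appendix

\subsection{Proof of Lemma \ref{Steps}}

Let $\beta\in\mathcal C_\theta$ satisfy $H(\beta)=\ell$, and put $y=\Im\beta=\psi\sin\theta$.

\emph{Item (a).} By \eqref{speed}, $y\leqslant1+2\ell$, and \eqref{npsi} gives the first bound. On the curved part of $\mathcal C_\theta$, where $\alpha=y\cot\theta$,
$$
|\sin\beta|^{-2}=\frac{\cos^2\alpha}{\cosh^2y}+\frac{\sin^2\alpha}{\sinh^2y}\leqslant1+\cot^2\theta .
$$
As $\sin\beta_0\geqslant\frac12\sin\theta$, we get $\frac12\sin\theta\leqslant|\sin\beta|\leqslant e^y$ on the whole path. For $\theta\leqslant1$, the real part of $H(\beta)=\ell$ therefore reads
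\begin{equation}
\ell\tan\theta=\beta_0-\Re\beta+E\tan\theta,\qquad-\log\frac2{\sin\theta}\leqslant E\leqslant y+\log\frac2{\sin\theta}.
\label{real}
\end{equation}
Since $-\Re\beta=\psi\cos\theta+O(1)$, this gives $\psi\cos\theta-C\leqslant\ell\tan\theta\leqslant\psi/\cos\theta+C$. The second bound follows from \eqref{npsi}.

\emph{Item (b).} Let $v_*=(\beta_0-\beta_1)\cot\theta$. By \eqref{tri} and the concavity of $\arctan$,
\begin{equation}
v_*=v_0(k)(1+O(\theta^2))=v_0(k)+O(\theta).
\label{vstar}
\end{equation}
For $\theta\leqslant1$, we have $\beta_0>(\pi-\theta)/2>\theta$. Hence $n_\theta(\ell)=0$ for $\ell<H(\max(\theta,\beta_1))$. This threshold is at least $H(\beta_1)=v_*+\log r$. If $r\leqslant1/2$, then $\beta_1\leqslant\theta$, and the threshold is
$$
H(\theta)=v_*+\tfrac12\log\Delta-(\theta-\beta_1)\cot\theta\geqslant v_*-2 .
$$
These two bounds prove (b).

In the remaining items, $k\ell$ is bounded. Hence $\psi$ is bounded and $y=O(\theta)$. By \eqref{real} and \eqref{vstar},
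\begin{equation}
\beta-\beta_1\to-s .
\label{lim}
\end{equation}

\emph{Item (c).} By \eqref{lim}, $\alpha(\beta-\beta_1)\to\pi\lceil s/\pi\rceil$. If $r_\infty=1$, the claim follows from \eqref{defn}. If $r_\infty<1$, then $\beta_1\to0$, so $\psi\cos\theta=\alpha(\beta)$ has the same limit, and \eqref{defn} again applies.

\emph{Item (d) for $r_\infty=1$.} By \eqref{tri}, $\beta_1/\theta\to\infty$. Eventually $\ell>H(\beta_1)$, so $\beta$ lies either in $[\theta,\beta_1)$ or on the curved part. On the latter, $\Re\beta\leqslant\theta$, because $\alpha(\theta+iy)=\arctan(\cot\theta\tanh y)\leqslant y\cot\theta$. In both cases $\arg(\beta-\beta_1)\to\pi$. With \eqref{lim}, this gives $\alpha(\beta-\beta_1)\to\pi$, and $n_\theta(\ell)\to1$.

\emph{Items (d) and (e) for $r_\infty<1$.} In limit expressions we write $r$ for $r_\infty$. By \eqref{tri}, $\beta_1/\theta\to a$. Let $\mathcal C$ be the path that runs along the real axis from $+\infty$ to $1$, and then along $b=\psi\cot\psi+i\psi$, $0<\psi<\pi$.

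Each $b\in\mathcal C$ is a limit of points $\beta/\theta$ with $\beta\in\mathcal C_\theta$. For real $b$, take $\beta=\theta b$. Otherwise keep $\psi$ fixed and use $\tan\Re\beta=\tanh(\psi\sin\theta)\cot(\psi\cos\theta)$, where $|\Re\beta|<\pi/2$. At these points, \eqref{tri} and \eqref{vstar} give
$$
H(\beta)-v_0(k)\to U(b)=\log((1-r)b)-b+a .
$$
The function $U$ is real and increases continuously from $-\infty$ to $+\infty$ along $\mathcal C$. As $H$ increases along $\mathcal C_\theta$, the convergence $u\to U(b)$ forces $\beta/\theta\to b$. For $b\neq a$, \eqref{defn} then yields
$$
n_\theta(\ell)\to\nu(U(b))=\frac{(1-r)\Im b+r\arg(b-a)}{\pi}.
$$
If instead $u\to\infty$ and $s=0$, the same monotonicity gives $\liminf\psi\geqslant\pi$. By \eqref{lim}, $\psi\cos\theta\leqslant\alpha(\beta-\beta_1)\leqslant\pi+o(1)$. Hence $n_\theta(\ell)\to1$, which completes (d).

To compute the transform of $\nu$, integrate by parts along $\mathcal C$, starting from a real point beyond $\max(1,a)$ and passing above $a$. Adding the mirror image of this path gives
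$$
z\int_{\mathbb R}e^{-zu}\nu(u)\dd u=\frac1{2\pi i}\int((1-r)b)^{-z}e^{z(b-a)}\Bigl(1-r+\frac r{b-a}\Bigr)\dd b,
$$
over a Hankel loop around $(-\infty,a]$. Move the loop to $|b|>a$ and expand $1/(b-a)=\sum_{n\geqslant0}a^nb^{-n-1}$. Hankel's formula $\frac1{2\pi i}\int b^{-m}e^{zb}\dd b=z^{m-1}/\Gamma(m)$ then gives \eqref{K}. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{Cond}}

Since $N$, $G$ and $z$ are continuous, we may assume in Steps 1--3 that \eqref{inv} holds at the point $\ell$ considered.

\emph{Step 1: large $k$ and the global bound.} Let $m(k)=\mu(k)/k$, so that $\mu(k)\dd k=m(k)\sin\theta\dd\theta$ and $m(k)e^{\tau k^2}$ decreases. Fix $0<\kappa\leqslant1/2$. By Lemma~\ref{Steps}(a), the range $k>\kappa$ contributes at most $C(1+\ell)m(\kappa)$ to \eqref{inv}. The same is true of the integral in \eqref{G} if $\tau\geqslant1$.

For $k>k_0$, we have $\lceil ku/\pi\rceil\geqslant\max(1,k\ell/\pi-1)\geqslant(1+k\ell)/C$. If $k_0\leqslant\kappa/4$, integration over $[\kappa/4,\kappa/2]$ gives
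\begin{equation}
G(\ell)\geqslant c_\kappa(1+\ell)\,m(\kappa)\,e^{3\tau\kappa^2/4},
\label{low}
\end{equation}
where $c_\kappa>0$ depends on $\kappa$ only.

Take $\kappa=1/2$ and a large absolute constant $C_0$. By \eqref{low} at $\ell+C_0$, the range $k>\kappa$ of \eqref{inv} contributes at most $CG(\ell+C_0)$. For $k\leqslant\kappa$, Lemma~\ref{Steps}(a),(b) give $n_\theta(\ell)\leqslant C\lceil k(u+C_0)/\pi\rceil$. This proves the global bound.

Consider now an admissible sequence. We may assume that $r\to r_\infty$ and $z=z(\ell)\to z_\infty$. As $\ell k_0<\pi$, we have $k_0^3\leqslant\pi z/(2\tau)\to0$. By \eqref{low}, we can let $\kappa\to0$ so slowly that $k_0\leqslant\kappa/4$ and that the range $k>\kappa$ contributes $o(G)$ to both $N$ and $G$. We restrict both integrals to $k\leqslant\kappa$.

\emph{Step 2: the case $r_\infty<1$ and $z_\infty>0$.} Here $\ell k_0\to\pi$, $\ell\to\infty$ and $\tau k_0^2\to\infty$. With $y=\tau(k^2-k_0^2)$,
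$$
\mu(k)\dd k=\frac{m(k_0)}{2\tau}\Bigl(\frac{\Delta(k_0)}{\Delta(k)}\Bigr)^2e^{-y}\dd y .
$$
The ratio in parentheses is bounded and tends to $1$. For fixed $y$, we have $k-k_0\sim y/(2\tau k_0)$, and $-v_0'\sim\ell/k_0$ between $k_0$ and $k$. Hence $u\to y/z_\infty$.

By Lemma~\ref{Steps}(b) and \eqref{kj}, both $n_\theta(\ell)$ and $\lceil ku/\pi\rceil$ vanish unless $k\geqslant k_0\ell/(\ell+C)$, which forces $y\geqslant-Cz$. Both are at most $C(1+k\ell)\leqslant C(1+|y|)$. Dominated convergence and Lemma~\ref{Steps}(e) give
$$
\frac{N(\ell)}{G(\ell)}\to\int_{\mathbb R}e^{-y}\nu(y/z_\infty)\dd y=K(r_\infty,z_\infty).
$$

\emph{Step 3: the case $r_\infty=1$ or $z_\infty=0$.} We must show that $N\sim G$. Fix a small $\epsilon>0$ and put $u_0=\epsilon/\zeta(\ell)$. Then $\liminf u_0>0$. If $r_\infty<1$, then $\ell\to\infty$ and $z\to0$, so that $u_0\to\infty$. In either case, Lemma~\ref{Steps}(b) shows that both integrands eventually vanish for $u<-u_0$. We split the remaining values of $k$ into four sets.

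\begin{itemize}
\item The set $|u|\leqslant u_0$. By \eqref{kj}, $|k/k_0-1|\leqslant2u_0/\ell$ there. The bound $|k\mu'/\mu|\leqslant3+2\tau k^2$ implies that $\mu\leqslant C\mu(k_0)$ on this set, and also that $k_0\mu(k_0)\leqslant C(1+\tau k_0^2)M(k_0)$. Its $\mu$-mass is thus at most $Cu_0\zeta M(k_0)\leqslant C\epsilon G$. Both $n_\theta(\ell)$ and $\lceil ku/\pi\rceil$ are bounded on it.

\item The windows $|ku-j\pi|\leqslant\epsilon^3$, for $1\leqslant j\leqslant1/\epsilon$. As $\partial(ku)/\partial k\geqslant\ell$, we have $|k-k_j|\leqslant\epsilon^3k_j$ in the $j$th window. Hence $k\geqslant3k_0/2$, and $k\mu(k)\leqslant C\int_{2k/3}^k\mu\leqslant CG$. Each window has $\mu$-mass at most $C\epsilon^3G$, and both $n_\theta(\ell)$ and $\lceil ku/\pi\rceil$ are at most $C/\epsilon$ on it. The total contribution is at most $C\epsilon G$.

\item The set $ku\geqslant1/\epsilon$. There, $n_\theta(\ell)/\lceil ku/\pi\rceil=1+O(\epsilon+\kappa^2)$ by Lemma~\ref{Steps}(a).

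\item The rest. There, the same ratio tends to $1$ uniformly, by Lemma~\ref{Steps}(c),(d) applied to subsequences.
\end{itemize}
Thus $\limsup|N/G-1|\leqslant C\epsilon$, and $N\sim G$.

\emph{Step 4: differentiation.} We use the classical monotone density argument. Put $K_\infty=K(r_\infty,z_\infty)$ and $\zeta=\zeta(\ell)$. Fix $0<|y|\leqslant1/2$ and let $\ell'=\ell+y/\zeta$, which lies in $[\ell/2,3\ell/2]$.

By \eqref{elast}, the sequence $(r,t,\ell')$ is admissible. Moreover $K(r,z(\ell'))\to K_\infty$: this is clear in the case of Step 3, and $\ell'/\ell\to1$ in that of Step 2. By Lemma~\ref{Reg}, $|g'/g|\leqslant C\zeta$ between $\ell$ and $\ell'$. Steps 2 and 3 therefore give
$$
\frac{N(\ell')-N(\ell)}{\ell'-\ell}=K_\infty\,g(\ell)\,(1+O(y))+o\bigl(g(\ell)+\zeta G(\ell)\bigr).
$$
By Lemma~\ref{Reg} and the inequality $N(\ell)\leqslant\ell\,\P(V_\ell>t)$, we eventually have
$$
\zeta G=zG+G/\ell\leqslant2g+2\,\P(V_\ell>t)/K_\infty .
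$$
Since $V_\ell$ is nondecreasing, the difference quotient is at least $\P(V_\ell>t)$ for $y>0$ and at most $\P(V_\ell>t)$ for $y<0$. Passing to the limit along the sequence, and then letting $y\to0$ from both sides, gives $\P(V_\ell>t)\sim K_\infty\,g(\ell)$. \hfill$\blacksquare$

\end{document}
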